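# A Minimal Cycle of Feedback Gains Is as Informative as Any Experiment

Claude

*Autonomous unpublished manuscript*

***Abstract*— A linear stochastic system with $n$ states and $m$ inputs can be identified without external excitation by alternating among $L=\lceil 1+m/n\rceil$ state-feedback gains. We prove that this minimal scheme loses nothing. Every long-run information matrix produced by a nonexplosive experiment, however nonlinear, adaptive or randomized, is produced exactly by a deterministic cycle of $L$ linear gains, at the same quadratic cost. For controllable systems with a singular nonzero noise covariance, the same holds for almost every information matrix. For nonsingular noise we also determine the geometry of the gains. The cycles with a given nonsingular information matrix form a Stiefel manifold, no convex design criterion has a spurious local minimum over the gains, and gradient descent finds an optimal experiment at a linear rate. Finally, for smooth strongly log-concave noise, a maximum a posteriori estimator driven by such cycles attains the local asymptotic minimax risk over all nonexplosive experiments, with the exact constant, from a single trajectory.**

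## I. Introduction

The accuracy of an identified model is limited by the experiment that produced the data. For the system $x_{t+1}=Ax_t+Bu_t+w_t$, a constant feedback $u_t=Kx_t$ reveals only $A+BK$. The usual remedy is to add a probing signal. Another is to switch among several gains and let the disturbance supply all the excitation.

The second remedy goes back to Söderström, Ljung and Gustavsson [2], whose identifiability condition calls for at least $1+m/p$ regulators when there are $m$ inputs and $p$ outputs; see also [3]. Kim, Kim and Yang [1] recently used $L=\lceil 1+m/n\rceil$ random state-feedback gains in a fixed cycle. They proved that the posterior concentrates under log-concave noise as the number of rollouts grows, and their simulations show accuracy comparable to that of white-noise inputs. They leave open which geometry of the gains makes identification efficient, and what can be done with a single trajectory.

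Optimal experiment design has developed around the first remedy. Least-costly and closed-loop designs optimize the spectrum of an external signal, in some cases jointly with a controller [4], [5]. Designs with finite-sample guarantees use planned inputs [6] or shaped noise [7]. Similarly, linear-quadratic control with indefinite quadratic constraints is solved by a linear gain plus independent noise [8]. To our knowledge, it has not been determined how much is lost by giving up the external signal in favor of a minimal cycle of gains.

We show that the loss is zero. The results are as follows.

1. Cycles of $L$ gains realize exactly the achievable information matrices of rank at most $Ln$ (Theorem 1). The number of gains needed for identifiability is therefore enough to reproduce every experiment. If $m\le n$, two gains suffice.
2. For controllable systems, an open dense set of information matrices is realized under any nonzero noise covariance (Theorem 2). This covers input–output ARX models.
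3. The cycles satisfying the excitation condition of [1] form the product of a convex set and a Stiefel manifold. Convex design criteria have no spurious local minima over the gains, and the standard cost–accuracy criterion is minimized by gradient descent (Theorems 3 and 4).
4. A single-trajectory version of the algorithm of [1] with designed gains is asymptotically minimax among all estimators and all nonexplosive experiments (Theorem 5).

If the gain were drawn independently at every step, it would be independent of the state, and its fluctuation would simply act as a white probing signal. In a fixed cycle, the state covariance that each gain acts on is created by the other gains. Handling this coupling with the smallest possible number of gains is the main issue.

We treat a cycle as a factorization of its information matrix, in the spirit of Burer and Monteiro [9]. Rotating a factor to equalize one scalar quadratic constraint is a known device [10]. Here a cyclic system of matrix constraints must be equalized. Transferring optimality through open maps and lifted curves follows [11]. Our gradient inequality extends that of [12], which treats one gain and a cost linear in the covariance. Design criteria behave differently from such costs, since they are infinite at every single gain.

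## II. Preliminaries

### A. Experiments and Information Matrices

Consider

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0, \tag{1}$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are i.i.d. with mean zero and covariance $W$. Put $d=n+m$, $z_t=(x_t,u_t)$, $\Theta=[A\ \ B]$ and $\Pi=[I_n\ \ 0]$. We write $\langle\cdot,\cdot\rangle$ for the trace inner product.

An *experiment* is any causal rule for choosing inputs with finite second moments. It may be nonlinear, randomized, and dependent on the horizon $T$. Let $\Sigma_T=T^{-1}\sum_{t\le T}\mathbb E[z_tz_t^\top]$. This matrix determines every expected average quadratic cost. If the noise has location Fisher information $J$, then the Fisher information of the data about $\Theta$ is $TJ\otimes\Sigma_T$.

Summing the second moments of (1) gives

$$\Pi\Sigma_T\Pi^\top-\Theta\Sigma_T\Theta^\top-W=-T^{-1}\mathbb E[x_{T+1}x_{T+1}^\top]. \tag{2}$$

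Call the experiment *nonexplosive* if $\mathbb E|x_{T+1}|^2=o(T)$. Every limit point of $\Sigma_T$ then lies in the convex set

$$\mathcal S=\{\Sigma\succeq0:\ \Pi\Sigma\Pi^\top=\Theta\Sigma\Theta^\top+W\}.$$

We call its elements *information matrices* and put $\mathcal S_+=\{\Sigma\in\mathcal S:\Sigma\succ0\}$. If $X=\Pi\Sigma\Pi^\top\succ0$, a Schur complement gives

$$\Sigma=\bar FX\bar F^\top+\begin{bmatrix}0&0\\0&\Omega\end{bmatrix},\qquad \bar F=\begin{bmatrix}I_n\\ \bar K\end{bmatrix},\quad\Omega\succeq0. \tag{3}$$

When $W\succ0$, the equation defining $\mathcal S$ shows that $A+B\bar K$ is stable. Thus $\Sigma$ is realized by $u_t=\bar Kx_t$ plus white noise of covariance $\Omega$, as in [8]. Replacing $\Omega$ by $I_m$ shows that $\mathcal S_+$ is then nonempty. By convexity, $\mathcal S_+$ is dense in $\mathcal S$ whenever it is nonempty.

### B. Cycles of Feedback Gains

A *cycle* $K=(K_1,\dots,K_L)$ applies $u_t=K_ix_t$ when $t\equiv i\pmod L$. All cycle indices are taken modulo $L$. Put

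$$F_i=\begin{bmatrix}I_n\\K_i\end{bmatrix},\qquad A_i=\Theta F_i=A+BK_i.$$

Let $\mathcal K$ be the open set of *stabilizing* cycles, those for which $A_L\cdots A_1$ has spectral radius below one. For $K\in\mathcal K$, the equations

$$X_{i+1}=A_iX_iA_i^\top+W \tag{4}$$

have a unique solution, and $\Sigma_T$ converges to

$$\mu(K):=\frac1L\sum_{i=1}^LF_iX_iF_i^\top\in\mathcal S.$$

Let $\mathcal K_+$ consist of the stabilizing cycles for which $[F_1\cdots F_L]$ has rank $d$. For $W\succ0$, this rank condition is Assumption 2 of [1], and it is equivalent to $\mu(K)\succ0$. It requires $Ln\ge d$.

*Lemma 1:* Suppose that $W\succ0$, that $X_i\succeq0$ solve (4), and that $\|W^{-1}\|,\|X_i\|\le s$. Then

$$\|A_{i+k-1}\cdots A_i\|\le s(1-s^{-2})^{k/2},$$

so $K\in\mathcal K$. Moreover, the triples $(\Theta,W,K)$ with $K$ stabilizing and $\operatorname{tr}\mu(K)\le b$ form a compact set when $(\Theta,W)$ ranges over a compact set with $W\succ0$.

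*Proof:* We have $A_iX_iA_i^\top=X_{i+1}-W\preceq(1-s^{-2})X_{i+1}$. Iterating and using $X_i\succeq W\succeq s^{-1}I$ gives the estimate. A bound on $\operatorname{tr}\mu(K)$ bounds all $X_i$ and $K_i$. Any limit still satisfies (4), so it is stabilizing. ■

Call $Y=[Y_1\cdots Y_L]\in\mathbb R^{d\times Ln}$, with blocks of $n$ columns, *balanced* if

$$c_i(Y):=\Pi Y_{i+1}Y_{i+1}^\top\Pi^\top-\Theta Y_iY_i^\top\Theta^\top-W=0\quad\text{for all }i. \tag{5}$$

Every $K\in\mathcal K$ gives the balanced matrix with blocks $Y_i=F_iX_i^{1/2}$. Conversely, suppose that $W\succ0$ and $Y$ is balanced. Then each $\Pi Y_i$ is invertible, and $F_i=Y_i(\Pi Y_i)^{-1}$ defines a cycle that depends smoothly on $Y$. By Lemma 1 this cycle is stabilizing, and $\mu(K)=YY^\top/L$.

## III. Experiment Design via Feedback Cycles

### A. Exact Realization

The following lemma allows any $W\succeq0$.

*Lemma 2:* Let $\Sigma\in\mathcal S$ have $X\succ0$, and let $G\in\mathbb R^{m\times(L-1)n}$ satisfy $GG^\top=L\Omega$, with $\Omega$ as in (3). There is a balanced $Y$ such that $YY^\top=L\Sigma$ and every $\Pi Y_i$ is symmetric positive semidefinite. It can be chosen so that $(\Sigma,G)$ is recovered from $Y$ by a fixed semialgebraic map.

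*Proof:* Consider the compact convex set

$$\mathcal D=\Big\{(X_1,\dots,X_L):X_i\succeq0,\ \textstyle\sum_iX_i=LX\Big\}.$$

For a point of $\mathcal D$, put $R=[X_1^{1/2}\cdots X_L^{1/2}]$, so that $RR^\top=LX$.

Fix $R_0\in\mathbb R^{(L-1)n\times Ln}$ of full row rank with $R_0[I_n\cdots I_n]^\top=0$. The matrix $R[I_n\cdots I_n]^\top=\sum_iX_i^{1/2}$ is invertible because $X\succ0$. Hence the row spaces of $R$ and $R_0$ meet only at zero, and

$$\tilde R=R_0\big(I-R^\top(RR^\top)^{-1}R\big)$$

has full row rank. The matrix $R_\perp=(\tilde R\tilde R^\top)^{-1/2}\tilde R$ is a continuous semialgebraic function of $R$, with $R_\perp R_\perp^\top=I$ and $RR_\perp^\top=0$. Define

$$Y=\bar FR+\begin{bmatrix}0\\G\end{bmatrix}R_\perp.$$

Then $YY^\top=L\Sigma$, $\Pi Y=R$, and $G=[0\ \ I_m]YR_\perp^\top$.

Set $X'_{i+1}=\Theta Y_iY_i^\top\Theta^\top+W$. These matrices are positive semidefinite, and

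$$\sum_iX_i'=L(\Theta\Sigma\Theta^\top+W)=LX.$$

Thus $(X_i)\mapsto(X_i')$ maps $\mathcal D$ continuously into itself. Brouwer's theorem gives a fixed point, at which $Y$ is balanced. ■

*Theorem 1:* Let $W\succ0$. For every $(A,B)$ and every $L\ge1$,

$$\mu(\mathcal K)=\{\Sigma\in\mathcal S:\operatorname{rank}\Sigma\le Ln\}.$$

In particular, $\mu(\mathcal K)=\mathcal S$ for $L=\lceil1+m/n\rceil$.

*Proof:* The matrix $\mu(K)$ is a sum of $L$ matrices of rank $n$. Conversely, let $\Sigma\in\mathcal S$ have rank at most $Ln$. Then $X\succeq W\succ0$ and $\operatorname{rank}\Omega=\operatorname{rank}\Sigma-n\le(L-1)n$. A factor $G$ as in Lemma 2 therefore exists, and the resulting balanced matrix gives the required cycle. ■

*Remark 1:* Theorem 1 also applies to control. Consider an average-cost linear-quadratic problem with any number of average quadratic constraints, convex or not. If its optimum over $\mathcal S$ is attained, then it is attained by a deterministic, memoryless, linear controller of period $\lceil1+m/n\rceil$. The injected noise of [8] is never needed.

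*Example 1:* Let $x_{t+1}=ax_t+u_t+w_t$ with $|a|<1$ and $W=1$. A white input of variance $\Omega$ gives $\Sigma=\operatorname{diag}(X,\Omega)$, where $X=(1+\Omega)/(1-a^2)$. Put

$$\beta=\frac{2a}{1+a^2-\Omega/X},\qquad c^2=\frac{\Omega X}{1+\beta^2\Omega/X}.$$

The gains $K_1=c/(X-\beta c)$ and $K_2=-c/(X+\beta c)$ solve (4) with $X_1=X-\beta c$ and $X_2=X+\beta c$. They reproduce $\Sigma$ exactly.

### B. Singular Disturbances

When $W$ is singular, a balanced matrix may describe a process that contains external noise or undamped oscillations. We show that such matrices form a set of lower dimension.

We use standard facts on semialgebraic dimension [13]. Semialgebraic maps do not increase it, injective ones preserve it, and it is additive over fibers of constant dimension.

*Lemma 3:* Suppose that $(A,B)$ is controllable and $W\ne0$. Among the balanced $Y$ with all $\Pi Y_i$ symmetric positive semidefinite, those not of the form $Y_i=F_iX_i^{1/2}$ for a stabilizing cycle form a set of dimension at most $Lmn-1$.

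*Proof:* *Step 1: decomposition.* Put $X_i=(\Pi Y_i)^2$ and write

$$Y_i=F_iX_i^{1/2}+\begin{bmatrix}0\\\Gamma_i\end{bmatrix},$$

where $K_i$ vanishes on $\ker X_i$ and $\Gamma_i$ vanishes on $\operatorname{range}X_i$. Then (5) becomes

$$X_{i+1}=A_iX_iA_i^\top+W_i,\qquad W_i=W+B\Gamma_i\Gamma_i^\top B^\top.$$

Iterating this equation from zero gives an increasing sequence bounded by $(X_i)$. Denote its limit by $(X_i^s)$, and let $q_i=\operatorname{rank}X_i^s$. The subspace $\operatorname{range}X_i^s$ contains $\operatorname{range}W$ and is mapped by $A_i$ into $\operatorname{range}X_{i+1}^s$. It is spanned by forward images of the ranges of the $W_j$. Since the series defining $X_i^s$ converge, every orbit starting in this subspace tends to zero.

The remainder $X_i^o=X_i-X_i^s\succeq0$ satisfies $X_{i+1}^o=A_iX_i^oA_i^\top$. Its rank cannot increase along the cycle, so it is a constant $h$. Write $X_i^o=Z_iZ_i^\top$ with $Z_i\in\mathbb R^{n\times h}$. Then $A_iZ_i=Z_{i+1}S_i$ for orthogonal matrices $S_i$, so no nonzero orbit starting in $\operatorname{range}X_i^o$ tends to zero. It follows that $\operatorname{rank}X_i=q_i+h$.

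If every $q_i=n$, then $\Gamma_i=0$ and the cycle is stabilizing. We may therefore fix $(q_1,\dots,q_L,h)$ with $q:=\min_iq_i<n$. The matrix $Y$ is determined by three pieces of data, each semialgebraic in $Y$:

- (a) the subspaces $F_i\operatorname{range}X_i^s$;
- (b) the matrices $F_iX_i^oF_i^\top$;
- (c) the matrices $\Gamma_i$.

Indeed, (a) and (b) determine $\operatorname{range}X_i$, $K_i$ and $X_i^o$. Adding (c) determines $X_i^s$.

*Step 2: a linear equation.* For any integers $p_i$ and matrices $S_i\in\mathbb R^{p_{i+1}\times p_i}$, consider

$$\Theta V_i-\Pi V_{i+1}S_i=0,\qquad V_i\in\mathbb R^{d\times p_i}. \tag{6}$$

The linear map on the left is onto. To see this, note that an element $(\Xi_i)$ of the kernel of its adjoint satisfies $B^\top\Xi_i=0$ and $A^\top\Xi_i=\Xi_{i-1}S_{i-1}^\top$. Hence $B^\top(A^\top)^k\Xi_i=0$ for all $k$, and controllability gives $\Xi_i=0$.

The solution space of (6) thus has dimension $m\sum_ip_i$ for every $(S_i)$. The pairs $(S,V)$ solving (6) form a vector bundle over a vector space, and hence a connected analytic manifold.

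*Step 3: counting.* Bases $V_i$ of the subspaces in (a) solve (6) for some $S$, with $p_i=q_i$. Fix $0\ne g\in\operatorname{range}W$ and an index $k$ with $q_k=q$. These bases also satisfy $\operatorname{rank}[\Pi V_k\ \ g]\le q$.

This last condition does not hold on the whole manifold. Choose a constant gain $K$ for which $A+BK$ has $n$ distinct real eigenvalues, and let $Z$ consist of $q$ eigenvectors whose span omits $g$. The matrices $V_i=\begin{bmatrix}Z&0\\KZ&0\end{bmatrix}$ solve (6), with $S_i$ the diagonal eigenvalue matrix padded by zeros, and they violate the condition. The condition is analytic, so it lowers the dimension by at least one.

Removing the $\sum_iq_i^2$ parameters of the choice of bases, the data (a) have dimension at most

$$\sum_iq_iq_{i+1}+m\sum_iq_i-1-\sum_iq_i^2\le m\sum_iq_i-1.$$

For (b), the rank-$h$ matrices $V_i=F_iZ_i$ solve (6) with $S_i\in O(h)$. Such pairs $(S,V)$ have dimension at most $L\dim O(h)+Lmh$. The group $O(h)^L$ acts freely on them and preserves each $V_iV_i^\top$. So the data (b) have dimension at most $Lmh$.

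Given (a) and (b), each $\Gamma_i$ has at most $m(n-q_i-h)$ parameters. The three bounds add up to $Lmn-1$. ■

*Theorem 2:* Suppose that $(A,B)$ is controllable, $W\neq0$, and $Ln\ge d$. Then $\mu(\mathcal K)$ contains a relatively open dense subset of $\mathcal S$ of full measure.

*Proof:* A stabilizing gain plus white noise of covariance $I_m$ gives an element of $\mathcal S_+$. Thus $\mathcal S_+$ is dense in $\mathcal S$, and it is open in an affine space of dimension at least $mn+m(m+1)/2$. For each $\Sigma\in\mathcal S_+$, the solutions of $GG^\top=L\Omega$ form a manifold of dimension $m(L-1)n-m(m+1)/2$.

Suppose that the semialgebraic set $\mathcal S_+\setminus\mu(\mathcal K)$ had full dimension. The pairs $(\Sigma,G)$ over it would then have dimension at least $Lmn$. By Lemma 2, they lie in a semialgebraic image of the set in Lemma 3, which is a contradiction. A semialgebraic set of lower dimension has a nowhere dense closure of measure zero. ■

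*Remark 2:* Consider the ARX model

$$y_{t+1}=\sum_{j<a}\alpha_jy_{t-j}+\sum_{j<b}\beta_ju_{t-j}+e_t,\qquad b\ge2.$$

It has the form (1) with $x_t=(y_t,\dots,y_{t-a+1},u_{t-1},\dots,u_{t-b+1})$ and singular $W$. Here $z_t$ is the regressor and $n\ge m$. Whenever this realization is controllable, two alternating controllers of the order of the model reproduce almost every experiment, for any numbers of inputs and outputs.

### C. Geometry of the Gains

From now on, $W\succ0$ and $Ln\ge d$. The geometry rests on one fact: at a stationary point, the Lagrange multipliers of the $L$ phases must coincide, even when the gains differ.

*Lemma 4:* Under the hypotheses of Lemma 1, let $P_1,\dots,P_L$ be symmetric and put

$$N_i=\Theta^\top P_{i+1}\Theta-\Pi^\top P_i\Pi. \tag{7}$$

Then

$$\max_{i,j}\|P_i-P_j\|\le s^4\max_{i,j}\|F_i^\top(N_i-N_j)F_j\|.$$

*Proof:* Since $\Pi F_i=I_n$,

$$P_i-P_j=A_i^\top(P_{i+1}-P_{j+1})A_j-F_i^\top(N_i-N_j)F_j.$$

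Iterate this identity, apply Lemma 1, and use $\sum_{k\ge0}s^2(1-s^{-2})^k=s^4$. ■

*Lemma 5:* Let $Y$ be balanced. There is a smooth map $Y'\mapsto Q(Y')\in O(Ln)$, defined near $Y$ and with $Q(Y)=I$, such that $Y'Q(Y')$ is balanced whenever $Y'Y'^\top/L\in\mathcal S$.

*Proof:* Let $\mathcal N$ be the space of $L$-tuples of symmetric matrices with sum zero. Let $\tilde c$ be the orthogonal projection of $(c_1,\dots,c_L)$ onto $\mathcal N$. We claim that $Q\mapsto\tilde c(YQ)$ has surjective derivative at $I$.

Suppose that $(P_{i+1})_i\in\mathcal N$ is orthogonal to the range of this derivative. We have

$$\sum_i\langle P_{i+1},c_i(Y)\rangle=-\sum_i\langle N_i,Y_iY_i^\top\rangle.$$

For $i\ne j$, differentiate along the infinitesimal rotation $\delta Y_i=Y_j\Xi$, $\delta Y_j=-Y_i\Xi^\top$. This gives $\operatorname{tr}(Y_i^\top(N_i-N_j)Y_j\Xi)=0$ for every $\Xi$, so $F_i^\top(N_i-N_j)F_j=0$. By Lemma 4 the $P_i$ coincide. Their sum is zero, so they vanish.

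The implicit function theorem now gives $Q(Y')$ with $\tilde c(Y'Q(Y'))=0$. If $Y'Y'^\top/L\in\mathcal S$, then also $\sum_ic_i(Y'Q)=0$ for every orthogonal $Q$. Hence all the $c_i$ vanish. ■

Let $\mathcal T=\{\Delta=\Delta^\top:\Pi\Delta\Pi^\top=\Theta\Delta\Theta^\top\}$ be the tangent space of $\mathcal S_+$. Write $H_{\mathcal T}$ for the orthogonal projection of a symmetric matrix $H$ onto $\mathcal T$. Below, $\operatorname{poly}(s)$ denotes $s^{k}$ for an absolute constant $k$ that may change from line to line.

*Lemma 6:* Let $K\in\mathcal K_+$, and let $s\ge2$ bound $L$, $d$, $\|\Theta\|$, $\|W^{-1}\|$, $\|\mu(K)\|$ and $\|\mu(K)^{-1}\|$. For every symmetric $H$,

$$\|H_{\mathcal T}\|\le\operatorname{poly}(s)\,\|\nabla_K\langle H,\mu(K)\rangle\|.$$

In particular, the derivative of $\mu$ at $K$ maps onto $\mathcal T$.

*Proof:* All $\|X_i\|$, $\|X_i^{-1}\|$ and $\|F_i\|$ are at most $\operatorname{poly}(s)$. Solve $P_i=F_i^\top HF_i+A_i^\top P_{i+1}A_i$ and put $M_i=H+N_i$, so that $F_i^\top M_iF_i=0$. For any $K'\in\mathcal K$, equation (4) gives

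$$L\langle H,\mu(K')\rangle=\sum_i\langle F_i'^\top M_iF_i',X_i'\rangle+\sum_i\langle P_i,W\rangle.$$

The gradient with respect to $K_i$ at $K$ is therefore $(2/L)[0\ \ I_m]M_iF_iX_i$.

Let $\gamma$ be the norm of the full gradient. The lower block of $M_iF_i$ has norm at most $\operatorname{poly}(s)\gamma$. Since $F_i^\top M_iF_i=0$, its upper block is $-K_i^\top$ times the lower one. Hence $\|M_iF_i\|\le\operatorname{poly}(s)\gamma$.

Because $N_i-N_j=M_i-M_j$, Lemma 4 gives $\|P_i-P_1\|\le\operatorname{poly}(s)\gamma$. Consequently, the matrix

$$M=H+\Theta^\top P_1\Theta-\Pi^\top P_1\Pi$$

satisfies $\|MF_i\|\le\operatorname{poly}(s)\gamma$ for all $i$. The same bound follows for $\|M\mu(K)\|$, and then for $\|M\|$. Finally, $M-H$ is orthogonal to $\mathcal T$, so $H_{\mathcal T}=M_{\mathcal T}$. ■

*Theorem 3:* Let $(A,B)$ be stabilizable, $W\succ0$, and $Ln\ge d$.

1. Let $\mathrm{St}$ be the Stiefel manifold of orthonormal $m$-frames in $\mathbb R^{(L-1)n}$. There is a diffeomorphism $\mathcal K_+\cong\mathcal S_+\times\mathrm{St}$ under which $\mu$ is the first projection.
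2. The map $\mu:\mathcal K\to\mathcal S$ is open. For every convex $f:\mathcal S\to\mathbb R\cup\{+\infty\}$, each local minimizer of $f\circ\mu$ with finite value attains $\inf_{\mathcal S}f$.
3. Suppose also that $f$ has a $C^2$ extension near $\mu(K)$. If $f\circ\mu$ has zero gradient and positive semidefinite Hessian at $K$, then $K$ attains $\inf_{\mathcal S}f$. For $K\in\mathcal K_+$, zero gradient suffices.

*Proof:* 1) We let the system vary as well. Map each triple $(\Theta,W,K)$ with $W\succ0$ and $K\in\mathcal K_+$ to $(\Theta,\mu(K))$, which lies in the open set

$$\mathcal B=\{(\Theta,\Sigma):\Sigma\succ0,\ \Pi\Sigma\Pi^\top\succ\Theta\Sigma\Theta^\top\}.$$

A point of $\mathcal B$ determines $W$, and the directions that fix $(\Theta,W)$ form $\mathcal T$. The map is therefore a submersion by Lemma 6. It is proper by Lemma 1. The set $\mathcal B$ is contractible: first scale $\Theta$ to zero, then move $\Sigma$ linearly to $I_d$.

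Ehresmann's theorem [14] states that a proper submersion to a connected manifold is a smooth fiber bundle. Over a contractible base, the bundle is trivial. The fiber over $(0,I_d)$ is

$$\Big\{K:\ \textstyle\sum_iK_i=0,\ \sum_iK_iK_i^\top=LI_m\Big\}.$$

These equations say that the rows of $L^{-1/2}[K_1\cdots K_L]$ are an orthonormal frame in a fixed subspace of dimension $(L-1)n$. The fiber is thus $\mathrm{St}$. Restricting the bundle to the given $(\Theta,W)$ proves the claim.

2) Let $\Sigma=\mu(K)$ and let $Y$ be the balanced matrix of $K$. Since $d\le Ln$, we can write $Y=(L\Sigma)^{1/2}O$ with $OO^\top=I_d$. For $\Sigma'\in\mathcal S$ near $\Sigma$, apply Lemma 5 to $Y'=(L\Sigma')^{1/2}O$. This gives a cycle near $K$ that realizes $\Sigma'$, so $\mu$ is open. A local minimizer of $f\circ\mu$ therefore maps to a local minimizer of $f$, which is global by convexity.

3) Fix $\Sigma'\in\mathcal S_+$ and put $\Sigma_\epsilon=\Sigma+\epsilon^2(\Sigma'-\Sigma)$. Choose $Z$ with $\Sigma'=ZZ^\top$ and $\Sigma=Z\operatorname{diag}(\sigma_k)Z^\top$. Define

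$$Z_\epsilon=Z\operatorname{diag}(r_k(\epsilon)),\qquad r_k(\epsilon)=\begin{cases}\sqrt{\sigma_k+\epsilon^2(1-\sigma_k)},&\sigma_k>0,\\ \epsilon,&\sigma_k=0.\end{cases}$$

Then $Z_\epsilon$ is smooth near $\epsilon=0$ and $Z_\epsilon Z_\epsilon^\top=\Sigma_\epsilon$. Write $Y=\sqrt L\,Z_0O$ with $OO^\top=I_d$. Applying Lemma 5 to $\sqrt L\,Z_\epsilon O$ gives a smooth curve $K(\epsilon)$ through $K$ with $\mu(K(\epsilon))=\Sigma_\epsilon$. The two stationarity conditions imply

$$0\le\frac{d^2}{d\epsilon^2}f(\Sigma_\epsilon)\Big|_{\epsilon=0}=2\langle\nabla f(\Sigma),\Sigma'-\Sigma\rangle.$$

By density this inequality holds for all $\Sigma'\in\mathcal S$, and convexity gives optimality. If $K\in\mathcal K_+$, zero gradient already gives $(\nabla f(\Sigma))_{\mathcal T}=0$ by Lemma 6. ■

Since $f$ may be infinite, part 2 includes problems with convex constraints on $\Sigma$. For a quantitative statement, consider the usual trade-off between experiment cost and estimation variance:

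$$f(\Sigma)=\langle C,\Sigma\rangle+\operatorname{tr}(D\Sigma^{-1}),\qquad C,D\succ0, \tag{8}$$

with $f=+\infty$ at singular matrices.

*Theorem 4:* Let $\phi=f\circ\mu$ with $f$ as in (8), let $f_*=\min_{\mathcal S}f$, and let $K^0\in\mathcal K_+$. Let $s\ge2$ bound $L$, $d$, $\|\Theta\|$, $\|W^{-1}\|$, $\|C^{\pm1}\|$, $\|D^{\pm1}\|$ and $\phi(K^0)$. For a step size $\eta=1/\operatorname{poly}(s)$, the iterates $K^{k+1}=K^k-\eta\nabla\phi(K^k)$ remain in $\mathcal K_+$ and satisfy

$$\phi(K^k)-f_*\le\big(1-1/\operatorname{poly}(s)\big)^k\big(\phi(K^0)-f_*\big).$$

*Proof:* On the convex set $\{f\le\phi(K^0)\}$, both $\|\Sigma\|$ and $\|\Sigma^{-1}\|$ are at most $s^2$. The second derivative of $f$ in a direction $\Delta$ is

$$2\operatorname{tr}(D\Sigma^{-1}\Delta\Sigma^{-1}\Delta\Sigma^{-1})\ge2s^{-7}\|\Delta\|_F^2.$$

On $\mathcal L=\{K\in\mathcal K:\phi(K)\le\phi(K^0)\}$, strong convexity and Lemma 6 therefore give

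$$\phi(K)-f_*\le s^7\|(\nabla f(\mu(K)))_{\mathcal T}\|_F^2\le\operatorname{poly}(s)\|\nabla\phi(K)\|_F^2. \tag{9}$$

By Lemma 1, $\mathcal L$ is a compact subset of $\mathcal K_+$. The first two derivatives of the $X_i$ with respect to $K$ solve equations of the form (4) with polynomially bounded forcing. Lemma 1 thus bounds the Hessian of $\phi$ on $\mathcal L$ by $\operatorname{poly}(s)$. Take $\eta$ to be the reciprocal of this bound.

For $t\le\eta$, Taylor's formula gives $\phi(K-t\nabla\phi)\le\phi(K)-t\|\nabla\phi\|_F^2/2$ as long as the segment stays in $\mathcal L$. Hence the segment cannot leave $\mathcal L$. Combining this decrease with (9) proves the result. ■

*Remark 3:* Small independent perturbations of one stabilizing gain, drawn from a density, give a cycle in $\mathcal K_+$ almost surely. Random gains are therefore a valid starting point for Theorem 4.

*Remark 4:* The proofs in this section use only that $i\mapsto i+1$ is a permutation; in Lemma 3, $h$ is then constant on each orbit. Taking the identity permutation gives the same results for $L$ separate experiments of equal length, each with one constant stabilizing gain, as in [2].

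## IV. Bayesian Identification from a Single Trajectory

The optimal cycle depends on the unknown system. We show that learning it has no first-order cost. Let $\theta\in\mathbb R^{nd}$ stack the rows of $\Theta$, and let $\theta_*$ be stabilizable.

*Assumption 1:* The disturbance has mean zero and a known density $e^{-\psi}$, where $\psi\in C^2$ and $\underline mI_n\preceq\nabla^2\psi\preceq\overline mI_n$ for some $0<\underline m\le\overline m$.

Under this assumption, $w_t$ and $\nabla\psi(w_t)$ have all moments. Integration by parts gives $\mathbb E\nabla\psi(w_t)=0$ and $J:=\operatorname{Cov}(\nabla\psi(w_t))=\mathbb E\nabla^2\psi(w_t)$.

For $C\succ0$ and $\Lambda\succ0$, evaluate an experiment and an estimator $\hat\theta$ by

$$\mathcal R_T(\theta)=\mathbb E_\theta\Big[\frac1T\sum_{t\le T}z_t^\top Cz_t+T(\hat\theta-\theta)^\top\Lambda(\hat\theta-\theta)\Big].$$

The corresponding design criterion is

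$$f(\Sigma)=\langle C,\Sigma\rangle+\operatorname{tr}\big(\Lambda(J\otimes\Sigma)^{-1}\big).$$

It has the form (8), with $D$ defined by $\langle D,S\rangle=\operatorname{tr}(\Lambda(J^{-1}\otimes S))$. Let $\Sigma_*$ be its unique minimizer over the set $\mathcal S$ of the system $\theta_*$.

### A. Main Algorithm

As in [1], we use the prior $\mathcal N(0,\lambda^{-1}I)$. After $t$ transitions, the posterior density is proportional to $e^{-U_t}$, where

$$U_t(\theta)=\frac\lambda2|\theta|^2+\sum_{k\le t}\psi(x_{k+1}-\Theta z_k).$$

**Algorithm 1** Identification with a designed cycle

**Input:** a horizon $T$, $\lambda>0$, $L=\lceil1+m/n\rceil$, and a cycle $K^0$ that belongs to $\mathcal K_+$ for $\theta_*$.

1. Run $K^0$ for $T_0=L\lceil\sqrt T\rceil$ steps and compute $\theta^0=\arg\min U_{T_0}$.
2. If $K^0$ stabilizes the model $\theta^0$, use Theorem 4 to compute a cycle $\hat K$ within $1/T$ of optimal for that model. If it does not, or if $\|\hat K\|>T$, set $\hat K=K^0$.
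3. Run $\hat K$ until time $T$. Return permanently to $K^0$ if $|x_t|>T^{1/4}$.
4. Output the MAP estimator $\tilde\theta=\arg\min U_T$.

### B. Optimal Concentration

*Theorem 5:* Suppose that Assumption 1 holds.

1. For any estimators and any experiments that are nonexplosive uniformly near $\theta_*$,
$$\lim_{r\downarrow0}\liminf_{T\to\infty}\sup_{|\theta-\theta_*|\le r}\mathcal R_T(\theta)\ge f(\Sigma_*).$$
2. Algorithm 1 is nonexplosive uniformly near $\theta_*$ and attains this bound. Under any sequence of true parameters $\theta_T\to\theta_*$,
$$\mathcal R_T(\theta_T)\to f(\Sigma_*),\qquad\sqrt T(\tilde\theta-\theta_T)\xrightarrow{d}\mathcal N\big(0,(J\otimes\Sigma_*)^{-1}\big).$$
Moreover, the total variation distance between the posterior and $\mathcal N(\tilde\theta,(TJ\otimes\Sigma_*)^{-1})$ tends to zero in probability.

*Proof:* 1) We may assume that the left side is finite. Put a smooth prior with finite Fisher information $I_r$ on the ball of radius $r$, vanishing at its boundary. Let $\bar\Sigma$ be the prior average of $\Sigma_T$.

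The input rule does not depend on $\theta$, so the score is the martingale $\sum_t\nabla\psi(w_t)\otimes z_t$. Its prior-averaged covariance is $TJ\otimes\bar\Sigma$. The van Trees inequality [15] bounds the Bayes error matrix below by $(TJ\otimes\bar\Sigma+I_r)^{-1}$. Hence

$$\sup_{|\theta-\theta_*|\le r}\mathcal R_T(\theta)\ge\langle C,\bar\Sigma\rangle+\operatorname{tr}\big(\Lambda(J\otimes\bar\Sigma+I_r/T)^{-1}\big).$$

Along a subsequence attaining the lower limit, $\bar\Sigma$ is bounded, uniformly for small $r$. By (2),

$$\Pi\bar\Sigma\Pi^\top-\Theta_*\bar\Sigma\Theta_*^\top-W=O(r)+o(1).$$

Limit points as $T\to\infty$ and then $r\to0$ therefore lie in $\mathcal S$. The lower semicontinuity of $f$ gives the bound.

2) Call an event *negligible* if its probability is $O(T^{-k})$ for every $k$. We use two estimates. First, suppose that a bounded, uniformly exponentially stable cycle runs for $t$ steps from a state $x$. The state is a geometrically weighted sum of independent disturbances, so Burkholder's inequality [16] gives, for every $k$,

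$$\Big\|\frac1t\sum_jz_jz_j^\top-\mu(K)\Big\|_{L^k}=O\big(t^{-1/2}+|x|^2/t\big). \tag{10}$$

Second, as in Lemma 1 of [1], $\nabla^2U_t\succeq\lambda I+\underline mI_n\otimes\sum_{j\le t}z_jz_j^\top$. Consequently,

$$|\arg\min U_t-\theta_T|\le\frac{|\nabla U_t(\theta_T)|}{\lambda+\underline m\lambda_{\min}(\sum_{j\le t}z_jz_j^\top)}. \tag{11}$$

Here $\nabla U_t(\theta_T)=\lambda\theta_T-\sum_{j\le t}\nabla\psi(w_j)\otimes z_j$. It is $O(\sqrt t)$ in every $L^k$ whenever the moments of the $z_j$ are bounded. Applying (10) and (11) to Step 1 shows that the event $|\theta^0-\theta_T|>T^{-1/8}$ is negligible.

*The designed cycle.* The pair $(\bar K,\Omega)$ that realizes $\Sigma_*$ also stabilizes nearby models, and it gives them information matrices near $\Sigma_*$. The optimal value of $f$ is thus upper semicontinuous at $\theta_*$. As the model tends to $\theta_*$ and $T\to\infty$, its $1/T$-optimal information matrices stay in a compact set of positive definite matrices. Every limit point is optimal for $\theta_*$, so they converge to $\Sigma_*$.

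By Lemma 1, the corresponding cycles are bounded and uniformly exponentially stable. They remain so for all systems close enough to the model. Hence, outside a negligible event, $\hat K$ stabilizes $\theta_T$ uniformly and has information matrix $\Sigma_*+o(1)$ under $\theta_T$. The states under such a cycle have bounded moments, so the return in Step 3 is negligible too.

*Moments.* The two thresholds in the algorithm make every moment of $z_t$ at most polynomial in $T$, on all events. By (11), the same holds for $\tilde\theta$. Negligible events therefore contribute $o(1)$ to all moments. It follows that $\sup_{t\le T}\mathbb E|z_t|^k=O(1)$ for every $k$, and that $\mathbb E|x_{T+1}|^2=O(1)$.

By (10), $T^{-1}\sum_tz_tz_t^\top\to\Sigma_*$ in $L^1$, and this matrix dominates $\Sigma_*/2$ outside a negligible event. Then (11) shows that $\sqrt T(\tilde\theta-\theta_T)$ is bounded in every $L^k$.

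*The limit.* The martingale central limit theorem [16] gives

$$T^{-1/2}\nabla U_T(\theta_T)\xrightarrow{d}\mathcal N(0,J\otimes\Sigma_*).$$

The sum $\sum_t(\nabla^2\psi(w_t)-J)\otimes z_tz_t^\top$ is a martingale of size $O(\sqrt T)$ in $L^2$. Since $\nabla^2\psi$ is bounded and continuous and the moments of $z_t$ are bounded, we obtain

$$T^{-1}\nabla^2U_T(\theta_T+h/\sqrt T)\to J\otimes\Sigma_*$$

in probability, uniformly over bounded $h$. Expanding $\nabla U_T(\tilde\theta)=0$ gives the normal limit. The moment bounds then give the convergence of $\mathcal R_T(\theta_T)$.

Likewise, $U_T(\tilde\theta+h/\sqrt T)-U_T(\tilde\theta)$ converges in probability, locally uniformly, to $h^\top(J\otimes\Sigma_*)h/2$. Outside a negligible event it is at least $\underline m\lambda_{\min}(\Sigma_*)|h|^2/4$ for all $h$. Dominated convergence gives the total variation statement.

Finally, the argument applies at every parameter that $K^0$ stabilizes. By compactness, nonexplosiveness is uniform on a small ball around $\theta_*$. ■

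## V. Conclusions

The smallest cycle of feedback gains that can identify a linear system can also reproduce the information and cost of any nonexplosive experiment. The excitation condition of [1] has a geometric meaning: where it holds, the map from gains to information matrices is a trivial bundle with Stiefel fibers, and every stationary point of a smooth convex criterion is globally optimal. Combined with the MAP estimator, designed cycles give an asymptotically minimax method for non-Gaussian systems from one trajectory, with no probing signal.

Two questions remain open. For singular noise, we have not described the exceptional information matrices or the optimization landscape. In addition, Theorem 5 is asymptotic and starts from a stabilizing cycle, so a finite-sample version without that initial knowledge would be of interest.
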